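# A short proof of the limit theorem for smooth change point estimation with random design

Claude

*Autonomous unpublished manuscript*

**Abstract** Döring and Jensen (2015) found the joint limit law of the least squares estimators of $\theta_0$ and $q_0$ for the regression function $(x-\theta_0)_+^{q_0}$. We give a short proof, including consistency and rates, for all $q_0>0$. Integration by parts makes the criterion asymptotically linear-quadratic in the exponent. What remains is a process in one parameter, and one second moment bound for its increments yields both the rate and tightness. No entropy bounds or series expansions are needed. The proof also covers heteroscedastic errors. Two examples show that the original hypothesis of uncorrelated errors and design has to be strengthened, for instance to independence.

**Keywords** Regression · Smooth change · Least squares · Kolmogorov's criterion · Fractional Brownian motion

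## 1 Introduction

Estimation of the point at which a continuous regression function changes its form goes back at least to Hinkley (1971) and Feder (1975). For fixed designs, gradual changes of power type were treated by Jarušková (1998) and Hušková (1999, 2001). Döring and Jensen (2015), cited below as DJ, obtained the asymptotic theory for a random design and an unknown exponent. Our aim is a simpler proof of their result.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. with

$$Y_i=f_{\theta_0,q_0}(X_i)+\epsilon_i,\qquad f_{\theta,q}(x):=(x-\theta)^q\,1_{(\theta,1]}(x),$$

where $\theta_0\in[0,1)$ and $q_0>0$ are unknown. Throughout, $E|\epsilon|<\infty$, $E(\epsilon|X)=0$, the variable $X$ has a density $d_X$ that is bounded on $[0,1]$, and

$$P(X\in(\theta_0,1))>0.\tag{1}$$

Write $f_0:=f_{\theta_0,q_0}$. Minimizing the sum of squared residuals over $[0,1]\times[0,\infty)$ is the same as maximizing

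$$M_n(\theta,q):=\frac1n\sum_{i=1}^n m_{\theta,q}(\epsilon_i,X_i),\qquad m_{\theta,q}:=2\epsilon\,(f_{\theta,q}-f_0)-(f_{\theta,q}-f_0)^2 .$$

We admit any estimator that satisfies, for some numbers $e_n\to0$,

$$nM_n(\hat\theta_n,\hat q_n)\ge \sup_{\theta,q}\, nM_n(\theta,q)-e_n.\tag{2}$$

The main theorem of DJ says that $(r_n(\hat\theta_n-\theta_0),\sqrt n(\hat q_n-q_0))$ converges in distribution to the maximizer of a Gaussian process, where

$$r_n:=\begin{cases}n^{1/(2q_0+1)}&q_0<1/2\\ (n\ln n)^{1/2}&q_0=1/2\\ n^{1/2}&q_0>1/2.\end{cases}$$

Our Theorems 1–4 correspond to theirs. Consistency and the rates are proved under their assumptions or weaker ones. For the limit law DJ ask that $\epsilon$ and $X$ be uncorrelated, but their proof factorizes expectations as under independence. With uncorrelatedness alone the statement is false, see Sect. 5. We prove it for independent errors with finite variance, and more generally under conditions that allow the error distribution to depend on $X$.

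Two observations shorten the argument. First, $\partial_qf_{\theta,q}$ depends continuously on $(\theta,q)$ in the total variation norm. The random error made by linearizing in $q$ is therefore controlled by a statistic of Kolmogorov–Smirnov type. Second, after rescaling, the squared distance between two shifts of $f_0$ at lag $s$ is at most of order $|s|^\beta$ for $|s|\le1$ and at least of that order for $|s|\ge1$, with some $\beta>1$. Since $\beta>1$, Kolmogorov's criterion applies with second moments, so the noise has bounded mean oscillation on unit intervals and grows at most slightly faster than linearly. Again since $\beta>1$, the drift dominates it.

The individual tools are classical. Lemma 1(i) is a form of the inequality of Koksma (1942), and Lemma 5 rests on Kolmogorov's dyadic argument. Weak convergence of the criterion as a continuous process is the usual approach to cusps of known order, see Ibragimov and Has'minskii (1981, Chap. 6) and, for least squares, Prakasa Rao (1985, 2004). The scaling and polarization that lead to fractional Brownian motion are described by Dachian et al. (2018). Rates are read off from a pathwise bound on the noise in Kim and Pollard (1990) and Radchenko (2008). The recent nonparametric work of Hušková et al. (2026) refers to DJ for estimation of the exponent, and we know of no other proof of their theorem. From DJ we keep the rescaled criterion and the final use of the argmax theorem.

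Sections 2, 3 and 4 deal with consistency, rates and the limit law. The two examples are in Sect. 5, and Sect. 6 compares the proofs. All lemmas are proved in the appendix.

## 2 Consistency

Functions on $[0,1]$ are extended by zero to $\mathbb R$. We write $\|g\|^2:=E(g(X)^2)$, $\int g:=\int_0^1g(x)\,dx$, and $\|g\|_V$ for the total variation on $[0,1]$. For functions vanishing at $0$ we have $\|g\|_\infty\le\|g\|_V$ and $\|g\tilde g\|_V\le2\|g\|_V\|\tilde g\|_V$. The letters $c$ and $C$ denote generic positive constants. Put

$$\nu_n(m):=\frac1n\sum_{i=1}^n m(\epsilon_i,X_i)-E\,m(\epsilon,X),\qquad K_n:=\sup_{0\le y\le1}\big(|\nu_n(1_{(y,1]})|+|\nu_n(\epsilon1_{(y,1]})|\big).$$

**Lemma 1**

(i) *If $g$ is left continuous and of bounded variation on $[0,1]$ with $g(0)=0$, then $|\nu_n(g)|+|\nu_n(\epsilon g)|\le K_n\|g\|_V$.*

(ii) *$K_n\to0$ a.s. If $E(\epsilon^2)<\infty$, then $\sqrt nK_n=O_P(1)$.*

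**Theorem 1** *$(\hat\theta_n,\hat q_n)\to(\theta_0,q_0)$ a.s.*

*Proof* Since $\|f_{\theta,q}-f_0\|_V\le2$, Lemma 1 gives $|\nu_n(m_{\theta,q})|\le12K_n$ for all $(\theta,q)$. Moreover $E\,m_{\theta,q}=-\|f_{\theta,q}-f_0\|^2$ and $M_n(\theta_0,q_0)=0$. Hence by (2)

$$\|f_{\hat\theta_n,\hat q_n}-f_0\|^2\le12K_n+e_n/n\to0\quad\text{a.s.}$$

Fix an outcome for which this holds, and let $(\theta,q)$ be a limit point of $(\hat\theta_n,\hat q_n)$ in the compact set $[0,1]\times[0,\infty]$. With $f_{\theta,\infty}:=0$, dominated convergence gives $\|f_{\theta,q}-f_0\|=0$. By (1) we then have $f_{\theta,q}(x)=f_0(x)>0$ for infinitely many $x$. So $q<\infty$, and $q\ln(x-\theta)-q_0\ln(x-\theta_0)$ has infinitely many zeros in $(\max\{\theta,\theta_0\},1)$. By Rolle's theorem so does the affine function $q(x-\theta_0)-q_0(x-\theta)$. Thus $q=q_0$ and $\theta=\theta_0$. □

## 3 Rate of convergence

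Let $v(x):=E(\epsilon^2|X=x)$. For the rest of the paper we assume, as DJ do, that

$$\inf_{x\in[\theta_0,1]}d_X(x)>0,\tag{3}$$

$$v\text{ is bounded}.\tag{4}$$

We first separate the two parameters. For $q>0$ let $\dot f_{\theta,q}(x):=(x-\theta)^q\ln(x-\theta)1_{(\theta,1]}(x)$ be the derivative of $f_{\theta,q}(x)$ in $q$, and set

$$D_\theta:=f_{\theta,q_0}-f_0,\qquad L_{\theta,q}:=\int_0^1\dot f_{\theta,q_0+\lambda(q-q_0)}\,d\lambda,\qquad L:=\dot f_{\theta_0,q_0}.$$

Then $f_{\theta,q}-f_0=D_\theta+(q-q_0)L_{\theta,q}$.

**Lemma 2** *$\|L\|_V<\infty$, and $\|D_\theta\|_V+\|L_{\theta,q}-L\|_V\to0$ as $(\theta,q)\to(\theta_0,q_0)$.*

Expanding the square gives $m_{\theta,q}=m_{\theta,q_0}+(q-q_0)(2\epsilon L+R_{\theta,q})$ with

$$R_{\theta,q}:=2\epsilon(L_{\theta,q}-L)-L_{\theta,q}\big(2D_\theta+(q-q_0)L_{\theta,q}\big).$$

Introduce the local parameters $\theta(s):=\theta_0+s/r_n$ and $q(t):=q_0+t/\sqrt n$, and let

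$$g_{n,s}:=\sqrt n\,D_{\theta(s)},\qquad W_n(s):=n\,\nu_n(m_{\theta(s),q_0}),\qquad \xi_n:=2\sqrt n\,\nu_n(\epsilon L).$$

The rescaled criterion $Z_n(s,t):=nM_n(\theta(s),q(t))$ then satisfies the identity

$$Z_n(s,t)=W_n(s)+t\xi_n+t\sqrt n\,\nu_n(R_{\theta(s),q(t)})-\|g_{n,s}+tL_{\theta(s),q(t)}\|^2.\tag{5}$$

By Lemmas 1 and 2 we have $\xi_n=O_P(1)$, and there is a deterministic function $\omega$ with

$$|\nu_n(R_{\theta,q})|\le K_n\,\omega(\theta,q),\qquad\omega(\theta,q)\to0\ \text{ as }(\theta,q)\to(\theta_0,q_0).\tag{6}$$

It remains to study shifts of $f_0$. Let $H:=\min\{q_0+1/2,\,1\}$. Put $\psi(0):=0$ and, for $0<h<1$,

$$\psi(h):=\begin{cases}h^{2H}&q_0\ne1/2\\ h^2\ln(h^{-2})&q_0=1/2.\end{cases}$$

The rate $r_n$ is such that

$$n\psi(|s|/r_n)\to|s|^{2H}\quad\text{for every }s.\tag{7}$$

For $y>0$ let $k(y):=y^{q_0}-(y-1)_+^{q_0}$. Put $c_0:=\int_0^\infty k^2(y)\,dy$ if $q_0<1/2$, and $c_0:=1/8$ if $q_0=1/2$. The three regimes all come from the next lemma.

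**Lemma 3** *For $0\le\theta<\theta'<1$ let $u:=(D_\theta-D_{\theta'})/\sqrt{\psi(\theta'-\theta)}$. As $\theta,\theta'\to\theta_0$ the following holds.*

(i) *If $q_0>1/2$, then $u\to U$ in $L^2[0,1]$, where $U(x):=q_0(x-\theta_0)^{q_0-1}1_{(\theta_0,1]}(x)$.*

(ii) *If $q_0\le1/2$, then $\int u^2\to c_0\in(0,\infty)$ and $\liminf\int_{\theta'}^1u^2>0$. Further, $u\to0$ uniformly outside every neighborhood of $\theta_0$, and $\int|u|\to0$.*

Fix $\beta:=\min\{2H,3/2\}>1$ and some $\gamma\in(1,\beta)$.

**Lemma 4** *There are $c,C>0$ and $\delta\in(0,q_0)$ such that for all large $n$, all $s,s'$ in $I_n:=\{s:|s|\le\delta r_n,\ \theta(s)\in[0,1]\}$ and all $|t|\le\delta\sqrt n$,*

$$\|g_{n,s}-g_{n,s'}\|^2\le C|s-s'|^\beta\quad\text{if }|s-s'|\le1,\tag{8}$$

$$\|g_{n,s}+tL_{\theta(s),q(t)}\|^2\ge c\,(|s|^\beta-1+t^2).\tag{9}$$

**Lemma 5** *Let $W$ be a continuous process on $\mathbb R$ with $W(0)=0$ and $E(W(s)-W(s'))^2\le C|s-s'|^\beta$ for $|s-s'|\le1$. There is a constant $C'$, depending only on $C$, $\beta$ and $\gamma$, such that for all $j\in\mathbb Z$ and $0<\eta\le1$*

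$$E\sup_{\substack{s,s'\in[j,j+1]\\|s-s'|\le\eta}}|W(s)-W(s')|\le C'\eta^{(\beta-1)/2},\qquad E\sup_{s\in\mathbb R}\frac{|W(s)|}{(1+|s|)^\gamma}\le C'.$$

**Theorem 2** *Under (3) and (4), $\hat s_n:=r_n(\hat\theta_n-\theta_0)$ and $\hat t_n:=\sqrt n(\hat q_n-q_0)$ are $O_P(1)$.*

*Proof* We have $|m_{\theta,q_0}-m_{\theta',q_0}|\le(2|\epsilon|+2)|D_\theta-D_{\theta'}|$. So (4) and (8) give

$$E(W_n(s)-W_n(s'))^2\le C|s-s'|^\beta\qquad(s,s'\in I_n,\ |s-s'|\le1).\tag{10}$$

The process $W_n$ is continuous and vanishes at $0$. Apply Lemma 5 to $W_n$, held constant beyond the endpoints of $I_n$. This shows that $\sup_{s\in I_n}|W_n(s)|/(1+|s|)^\gamma=O_P(1)$.

By Theorem 1, $\hat s_n\in I_n$ and $|\hat t_n|\le\delta\sqrt n$ with probability tending to one. On this event we insert (5), (6) and (9) into $Z_n(\hat s_n,\hat t_n)\ge-e_n$ and obtain

$$c\,(|\hat s_n|^\beta-1+\hat t_n^2)\le O_P(1)\,(1+|\hat s_n|)^\gamma+O_P(1)\,|\hat t_n|+e_n.$$

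Since $\gamma<\beta$, both sequences are stochastically bounded. □

## 4 Convergence in distribution

For $q_0>1/2$ no further assumption is needed. For $q_0\le1/2$ we assume that

$$d_X\text{ and }v\text{ are continuous at }\theta_0,\tag{11}$$

$$v_b(x):=E(\epsilon^21_{\{|\epsilon|>b\}}|X=x)\to0\quad\text{as }(x,b)\to(\theta_0,\infty).\tag{12}$$

If $\epsilon$ is independent of $X$ with finite variance, then (4), (12) and the continuity of $v$ hold automatically. Only the conditions of DJ on $d_X$ then remain.

Let $S:=\mathbb R$ if $\theta_0>0$ and $S:=[0,\infty)$ if $\theta_0=0$. For the two weights $w=d_X$ and $w=v\,d_X$ define

$$Q(w):=\begin{pmatrix}\int U^2w&-\int ULw\\-\int ULw&\int L^2w\end{pmatrix}\ \text{ if }q_0>\tfrac12,\qquad Q(w):=\begin{pmatrix}c_0\,w(\theta_0)&0\\0&\int L^2w\end{pmatrix}\ \text{ if }q_0\le\tfrac12,$$

$$z_w(s,t):=Q_{11}(w)|s|^{2H}+2Q_{12}(w)\,st+Q_{22}(w)\,t^2.$$

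For $s<s'$ we have $g_{n,s}-g_{n,s'}=\sqrt{n\psi((s'-s)/r_n)}\;u$, where $u$ is formed from $\theta(s)$ and $\theta(s')$. Lemma 3 gives $u\to U$ in $L^2$ if $q_0>1/2$. If $q_0\le1/2$, it gives $\int u^2w\to c_0w(\theta_0)$ and $\int uLw\to0$. In every case (7) therefore yields

$$\int(g_{n,s}-g_{n,s'}+tL)^2\,w\to z_w(s-s',t)\qquad(s,s'\in S,\ t\in\mathbb R).\tag{13}$$

This formula supplies both the mean and the covariance of the limit.

Put $A:=Q(d_X)$ and $\Sigma:=Q(v\,d_X)$. The matrix $A$ is positive definite. This follows from (3) and, for $q_0>1/2$, the linear independence of $U$ and $L$. Let $N=(N_1,N_2)^T$ be centered normal with covariance $\Sigma$. For $q_0<1/2$ let $B$ be an independent fractional Brownian motion, that is, a continuous centered Gaussian process with $B(0)=0$ and $E(B(s)-B(s'))^2=|s-s'|^{2H}$. On $S\times\mathbb R$ define

$$Z(s,t):=2tN_2-z_{d_X}(s,t)+\begin{cases}2sN_1&q_0\ge1/2\\ 2\sqrt{\Sigma_{11}}\,B(s)&q_0<1/2.\end{cases}\tag{14}$$

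This is the continuous Gaussian process with $Z(0,0)=0$, mean $-z_{d_X}$ and

$$\operatorname{Var}(Z(s,t)-Z(s',t'))=4z_{vd_X}(s-s',t-t').$$

The matrix $A$ is the matrix $A(q_0)$ of DJ. If $v$ is constant, then $\Sigma=E(\epsilon^2)A$, and $Z$ is exactly their limit process. We write $\rightsquigarrow$ for convergence in distribution.

**Lemma 6** *$Z_n\rightsquigarrow Z$ with respect to the supremum norm on every compact subset of $S\times\mathbb R$.*

We use the argmax theorem in the following form (Van der Vaart and Wellner 1996, Theorem 3.2.2). Suppose that processes $Z_n$ on a closed subset of $\mathbb R^2$ converge in distribution, in the supremum norm on each compact set, to a continuous process $Z$ that a.s. has a unique maximizer. If $\hat h_n=O_P(1)$ and $Z_n(\hat h_n)\ge\sup Z_n-o_P(1)$, then $\hat h_n\rightsquigarrow\operatorname{argmax}Z$.

**Theorem 3** *Assume (3) and (4), and for $q_0\le1/2$ also (11) and (12). Then:*

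(i) *$Z$ has a unique maximizer $(\tau,\kappa)$ in $S\times\mathbb R$ a.s.*

(ii) *$(r_n(\hat\theta_n-\theta_0),\sqrt n(\hat q_n-q_0))\rightsquigarrow(\tau,\kappa)$.*

*Proof* For $q_0\ge1/2$ the paths of $Z$ are strictly concave quadratics, which gives (i).

For $q_0<1/2$ we have $Z(s,t)=Z(s,0)+Z(0,t)$, and the second term is a strictly concave quadratic. Lemma 5 gives $B(s)=O(|s|^\gamma)$ a.s. as $|s|\to\infty$. Since $\gamma<2H$, the process $Z(\cdot,0)$ attains its maximum. Uniqueness is clear if $\Sigma_{11}=0$. Otherwise it is a case of Lemma 2.6 in Kim and Pollard (1990), and we include a direct argument in the spirit of Pimentel (2014). The function

$$\chi(s):=\operatorname{Cov}(Z(s,0),B(1))=\sqrt{\Sigma_{11}}\,\big(|s|^{2H}+1-|s-1|^{2H}\big)$$

is strictly increasing because $2H>1$, and it is $O(|s|^H)$. Hence

$$\Phi(y):=\max_{s\in S}\big(Z(s,0)-\chi(s)B(1)+\chi(s)y\big)$$

is a finite convex function, and it is independent of $B(1)$. A convex function is differentiable off a countable set, so $\Phi$ is a.s. differentiable at $y=B(1)$. For every maximizer $s$ of $Z(\cdot,0)$, the number $\chi(s)$ is a subgradient of $\Phi$ at that point. So there is only one maximizer.

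For (ii), set $Z_n:=-1$ outside the rescaled parameter set, which does not change its supremum. The argmax theorem applies by (i), (2), Theorem 2 and Lemma 6. □

**Theorem 4** *Under the assumptions of Theorem 3 let $\theta_0>0$.*

(i) *For $q_0\ge1/2$, $(\tau,\kappa)^T\sim N(0,A^{-1}\Sigma A^{-1})$.*

(ii) *For $q_0\le1/2$, $\tau$ and $\kappa$ are independent, $\tau=\operatorname{argmax}_sZ(s,0)$ and $\kappa\sim N(0,\Sigma_{22}/A_{22}^2)$.*

*In particular, if $v\equiv\sigma^2$, the covariance in* (i) *is $\sigma^2A^{-1}$, the variance in* (ii) *is $\sigma^2/A_{22}$, and $\tau\sim N(0,8\sigma^2/d_X(\theta_0))$ for $q_0=1/2$.*

*Proof* For $q_0\ge1/2$ the maximizer of (14) is $A^{-1}N$. For $q_0\le1/2$ the process $Z$ is the sum of the independent processes $Z(s,0)$ and $Z(0,t)=2tN_2-A_{22}t^2$. □

## 5 Examples

We show that uncorrelatedness of $\epsilon$ and $X$ does not suffice for the limit law. In both examples $X$ is uniform on $[0,1]$, $\theta_0=1/2$, $E(\epsilon|X)=0$, and the conditions numbered (3)–(6) in DJ hold.

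*Example 1* Let $\epsilon$ be $1_{[0,1/4]}(X)$ times an independent symmetric sign. Theorem 3 applies with $\Sigma=0$, so $(\tau,\kappa)=(0,0)$ for every $q_0$. The formula with $E(\epsilon^2)A=A/4$ in place of $\Sigma$ would give a nondegenerate limit.

*Example 2* Even for constant $v$, condition (12) cannot be omitted. Let $q_0\le1/2$ and $p(x):=\exp(-1/|x-\theta_0|)$. Given $X=x\neq\theta_0$, let $\epsilon$ take each of the values $\pm p(x)^{-1/2}$ with probability $p(x)/2$, and let it be $0$ otherwise. Then $v\equiv1$.

Put $h_n:=1/\ln n$. With probability at least $1-2h_n$, every $\epsilon_i$ with $i\le n$ and $|X_i-\theta_0|\le h_n$ is zero. For fixed $s$ the mean value theorem gives

$$\int_{|x-\theta_0|>h_n}g_{n,s}^2(x)\,dx\le C\,\frac n{r_n^2}\int_{h_n}^1y^{2q_0-2}\,dy\to0.$$

So $W_n(s)\to0$ in probability, by (15) below. The proofs of Lemma 6 and Theorem 3 now go through with $\Sigma_{11}$ replaced by $0$, and they give $r_n(\hat\theta_n-\theta_0)\to0$ in probability. For the process (14) with $\Sigma=A$, however, $P(\tau\ne0)\ge P(Z(1,0)>0)>0$.

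## 6 Conclusions

The original proof bounds bracketing numbers three times: for a uniform law of large numbers, for a maximal inequality that enters a general rate theorem, and for a central limit theorem over changing function classes. Here these steps are replaced by one integration by parts and the one-dimensional bound (10). The double binomial series used by DJ for the distances and the limiting mean are replaced by one substitution in Lemma 3, which also gives the covariance.

The argument needs $q_0>0$, as does the theorem. For a jump, Lemma 2 fails and the exponent $\beta$ equals $1$, in agreement with the non-Gaussian limit process known in that case.

## Appendix

*Proof of Lemma 1* (i) There is a signed measure $\mu$ on $[0,1)$ of total variation $\|g\|_V$ with $g=\int1_{(y,1]}\,\mu(dy)$. By Fubini's theorem $\nu_n(g)=\int\nu_n(1_{(y,1]})\,\mu(dy)$, and likewise for $\epsilon g$.

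(ii) Let $\zeta_i$ be $1$, $\epsilon_i^+$ or $\epsilon_i^-$. The functions $y\mapsto n^{-1}\sum_i\zeta_i1_{(y,1]}(X_i)$ are monotone on $[0,1]$. Almost surely they converge at all rational $y$ to their mean, which is continuous. So they converge uniformly, and $K_n\to0$ a.s.

The first term in $K_n$ is at most twice the Kolmogorov–Smirnov distance between the empirical and the true distribution function of $X$, which is $O_P(n^{-1/2})$. Given the design, the sums $\sum_i\epsilon_i1_{(y,1]}(X_i)$ are partial sums of independent centered variables, taken in decreasing order of the $X_i\in(0,1]$. Kolmogorov's maximal inequality, applied conditionally and then averaged, gives

$$P\Big(\sqrt n\sup_y|\nu_n(\epsilon1_{(y,1]})|>a\Big)\le E(\epsilon^2)/a^2.\qquad\square$$

*Proof of Lemma 2* For $q>0$ the functions $f_{\theta,q}$ and $\dot f_{\theta,q}$ are absolutely continuous on $[0,1]$. Their derivatives in $x$ are the translates by $\theta$ of

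$$qy^{q-1}1_{(0,1)}(y)\qquad\text{and}\qquad y^{q-1}(1+q\ln y)1_{(0,1)}(y).$$

By dominated convergence these depend continuously on $q>0$ in $L^1(\mathbb R)$, and translation is continuous in $L^1(\mathbb R)$. So $f_{\theta,q}$ and $\dot f_{\theta,q}$ are continuous in $(\theta,q)$ for $\|\cdot\|_V$. Finally, $L_{\theta,q}$ is an average of $\dot f_{\theta,p}$ over $p$ between $q_0$ and $q$. □

*Proof of Lemma 3* (i) On $[0,1]$, $u$ is the average over $a\in[\theta,\theta']$ of the translates by $a$ of $q_0y^{q_0-1}1_{(0,1)}(y)$. This function lies in $L^2(\mathbb R)$, where translation is continuous.

(ii) With $h:=\theta'-\theta$, the substitution $x=\theta+hy$ gives

$$\int u^2=\frac{h^{2q_0+1}}{\psi(h)}\int_0^{(1-\theta)/h}k^2(y)\,dy.$$

For $\int_{\theta'}^1u^2$ the lower limit on the right is $1$. The function $k$ is positive and bounded, and $k(y)\sim q_0y^{q_0-1}$ as $y\to\infty$. For $q_0<1/2$ the two expressions therefore tend to $\int_0^\infty k^2<\infty$ and $\int_1^\infty k^2>0$. For $q_0=1/2$ both are asymptotic to $\frac14\ln(h^{-1})/\ln(h^{-2})=\frac18$.

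Outside a neighborhood of $\theta_0$ the mean value theorem gives $|u|\le Ch/\sqrt{\psi(h)}\to0$. By the Cauchy–Schwarz inequality on $[\theta_0-\eta,\theta_0+\eta]$ it follows that $\limsup\int|u|\le\sqrt{2\eta c_0}$ for every $\eta>0$. □

*Proof of Lemma 4* Near $0$ the function $\psi(h)/h^\beta$ is nondecreasing, and $n\psi(1/r_n)\to1$. So for small $\delta$ and large $n$,

$$n\psi(y/r_n)\le2y^\beta\quad(0\le y\le1),\qquad n\psi(y/r_n)\ge y^\beta/2\quad(1\le y\le\delta r_n).$$

By Lemma 3, $\int u^2$ is bounded for $\theta,\theta'$ near $\theta_0$. As $d_X$ is bounded, $\|g_{n,s}-g_{n,s'}\|^2\le Cn\psi(|s-s'|/r_n)$, and (8) follows.

For $\theta\ne\theta_0$ write $D_\theta=\pm\sqrt{\psi(|\theta-\theta_0|)}\,u$, where $u$ is formed from the points $\theta$ and $\theta_0$. Consider the Gram matrix of $u$ and $L_{\theta,q}$ in $L^2[\theta_0,1]$ as $(\theta,q)\to(\theta_0,q_0)$, and apply Lemmas 2 and 3. For $q_0>1/2$ it converges to the Gram matrix of the linearly independent functions $U$ and $L$. For $q_0\le1/2$ its diagonal entries stay away from $0$, and its off-diagonal entry tends to $0$ because $\int|u|\to0$. In both cases its smallest eigenvalue stays away from $0$. By (3) we get, for small $\delta$,

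$$\|g_{n,s}+tL_{\theta(s),q(t)}\|^2\ge c\,\big(n\psi(|s|/r_n)+t^2\big).$$

For $s=0$ this follows directly from Lemma 2. Since $n\psi(|s|/r_n)\ge(|s|^\beta-1)/2$ on $I_n$, we obtain (9). □

*Proof of Lemma 5* Let $\Delta_l$ be the largest absolute increment of $W$ between neighboring points of the grid of mesh $2^{-l}$ in $[j,j+1]$. Bounding a maximum by a sum gives $E\Delta_l^2\le C2^{-l(\beta-1)}$. If $|s-s'|\le2^{-i}$, then rounding $s$ and $s'$ down to the successive grids and using continuity gives

$$|W(s)-W(s')|\le2\sum_{l\ge i}\Delta_l.$$

Summing the geometric series proves the first bound.

For $j\ge1$ let $T_j$ be the sum of the oscillations of $W$ on $[j-1,j]$ and on $[-j,1-j]$. The first bound with $\eta=1$ shows that $ET_j$ is bounded uniformly in $j$. Moreover

$$|W(s)|\le\sum_{j\le1+|s|}T_j\le(1+|s|)^\gamma\sum_{j\ge1}j^{-\gamma}T_j.$$

Since $\gamma>1$, the second bound follows. □

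*Proof of Lemma 6* By (8), $\|g_{n,s}\|$ is bounded for $s$ in a compact set. So (5), (6) and Lemmas 1 and 2 give, uniformly on compact sets,

$$Z_n(s,t)=W_n(s)+t\xi_n-\|g_{n,s}+tL\|^2+o_P(1).$$

The functions $\|g_{n,s}+tL\|^2$ converge to $z_{d_X}(s,t)$ by (13) with $s'=0$. By (8) they are equicontinuous on compact sets, so the convergence is uniform there. The continuous processes $W_n(s)+t\xi_n$ are tight by (10) and the first bound of Lemma 5. It remains to find their finite-dimensional limits. We have

$$W_n(s)+t\xi_n=\frac2{\sqrt n}\sum_{i=1}^n\epsilon_i\,(g_{n,s}+tL)(X_i)+o_P(1),\tag{15}$$

because the omitted term $-n\nu_n(D_{\theta(s)}^2)$ is centered with variance at most $\|g_{n,s}\|^2\|D_{\theta(s)}\|_\infty^2\to0$. The leading term in (15) is centered and vanishes at $(0,0)$. By (13) with $w=v\,d_X$, the variances of its increments converge to those of $Z$. By polarization so do its covariances.

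By the Cramér–Wold device it now suffices to check Lindeberg's condition for $n^{-1/2}\sum_i\epsilon_iG_n(X_i)$, where $G_n$ is a fixed linear combination of $L$ and finitely many $g_{n,s}$. Lemma 2 gives $\|G_n\|_\infty=o(\sqrt n)$. Hence each Lindeberg sum is at most $\int G_n^2\,v_{b_n}d_X$ for some $b_n\to\infty$. It is enough to show that this integral tends to $0$ for $G_n=L$ and for $G_n=g_{n,s}$.

If $G_n=L$, or if $q_0>1/2$, then $G_n$ converges in $L^2[0,1]$. Dominated convergence then applies, since $v_{b_n}\le v$ and $v_{b_n}(X)\to0$ a.s.

If $q_0\le1/2$, then Lemma 3 and (7) show that $\int g_{n,s}^2$ is bounded and that $g_{n,s}\to0$ uniformly outside every neighborhood of $\theta_0$. On a sufficiently small neighborhood, $v_{b_n}$ is eventually as small as we please, by (12). So the integral tends to $0$ in this case too. □
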